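\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}

\begin{document}

\title{A Converse Bound for Minimum Distance Stop-Feedback Coding over the Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver with stop-feedback must judge when its estimate is reliable. In the achievability bound of Papoutsidakis, Piechocki, and Doufexi for the Gaussian channel, it judges by two numbers: the distance to the nearest codeword and the received energy. We prove a converse for every codebook that meets an expected energy constraint and every stopping rule that tests the current values of these two numbers. Let the rate exceed an explicit threshold, which lies below the capacity $C$ at every signal-to-noise ratio. Then a code with $M$ messages, large average blocklength $l$, and error probability $\epsilon\le 1/l$ has $\epsilon\ge l^{-O(1)}Me^{-lC}$. In this class and range, their bound can be shortened by at most $O(\log l)$ channel uses, and the optimal error exponent at rate $R$ is exactly $C-R$. At 0 dB, the range includes all rates from $0.417$ bit to the capacity of $0.5$ bit. Examples show that the conclusion fails at low rates, and that it fails at every rate below capacity if the rule also sees the second smallest distance.
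\end{abstract}

\section{Introduction}

Reliable low-latency links depend on a receiver that knows when to acknowledge. Variable-length stop-feedback (VLSF) codes model this decision: the transmitter sends a codeword symbol by symbol until it is told to stop. An achievability bound for such codes fixes both a codebook and a stopping rule. The subject of this paper is how much is lost by these choices.

In \cite{ppv}, transmission stops when the information density of a random codeword crosses a threshold. This gives the error exponent $C-R$. Forney \cite{forney} obtains larger exponents by comparing the best codeword with its competitors. Tests that examine only the best codeword are simpler, and they have been studied as bounded-angle decoding in \cite{dolinar} and as output-dependent thresholds in \cite{wm}. The exponents in \cite{wm} are exact, but they are averages over a random ensemble on a discrete channel. For arbitrary VLSF codes over the Gaussian channel, the converse of \cite{tt} reads $(1-\epsilon)\log M\le lC+h_{\rm b}(\epsilon)$, where $h_{\rm b}$ is the binary entropy. It does not charge for a small error probability. More recent converses concern discrete channels with full feedback \cite{yavas} and noisy stop-feedback \cite{ostman}.

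Papoutsidakis, Piechocki, and Doufexi \cite{ppd} combine an i.i.d.\ Gaussian codebook with minimum distance decoding. Their receiver stops when a function of the minimum distance and the received energy falls below $\epsilon$. They choose the codebook because it achieves capacity, and conjecture that it also gives good bounds at finite blocklength. A designed codebook might do much better with such a receiver, since it could keep the acceptance regions of different codewords apart.

We show that, for $\epsilon\le1/l$ and rates above an explicit threshold $R_1<C$, no codebook and no other test of the same two numbers gains more than $O(\log l)$ channel uses. To our knowledge, this is the first converse that attains the exponent $C-R$ for these receivers with arbitrary codebooks. The reason is geometric: unless they are very sparse, equal spherical caps overlap at least as much as random ones, up to a polynomial factor.

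The closest earlier result on the geometric side is that of Cohn and de Courcy-Ireland \cite{cdci}, who show that random lattices asymptotically minimize sufficiently wide Gaussian pair energies. We need a spherical analogue, which we derive by the method of Kabatiansky and Levenshtein \cite{kl} in the spectral form of \cite{bn}. A sum over pairs must then be converted into the measure of a union. For ordinary decoding this is done in \cite{abl,bm}, building in part on work of Burnashev, and our second moment step follows their idea. A slicing argument in the style of Bassalygo and Elias extends it up to capacity.

Section \ref{notation} defines the codes. The bound on the overlap of caps is proved in Section \ref{general}. Section \ref{gauss} contains the converse, its comparison with \cite{ppd}, and the examples. The thresholds are evaluated in Section \ref{num}, and Section \ref{concl} concludes.

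\section{Notation and Definitions}
\label{notation}

Logarithms are natural, and $\X^n$ denotes the first $n$ entries of $\X$. The channel is $Y_n=X_n+Z_n$ with independent $Z_n\sim\mathcal N(0,1)$. The signal-to-noise ratio is $\gamma>0$. We write $C(p)=\frac12\log(1+p)$ and $C=C(\gamma)$. For the analysis, the outputs are defined for all $n$, as if transmission never stopped.

\begin{definition}
\label{def}
An $(l,M,\epsilon)$ minimum distance code consists of the following.
\begin{enumerate}
\item A common random variable $U$ that determines, measurably, codewords $\mathbf c_1,\dots,\mathbf c_M\in\mathbb R^\infty$ and Borel sets $\mathcal A_0,\mathcal A_1,\ldots\subset\mathbb R^2$. The input is $\X=\mathbf c_W$, where the message $W$ is uniform and $U,W,\Z$ are independent.
\item The stopping time $\tau=\inf\{n\ge0:(K_n,\Lambda_n)\in\mathcal A_n\}$, where
\[
K_n=\min_m\|\Y^n-\mathbf c_m^n\|^2,\qquad \Lambda_n=\|\Y^n\|^2 .
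\]
\item The estimate $\hat W$, which is the first index that attains $K_\tau$.
\end{enumerate}
They must satisfy $\E[\tau]\le l$, $\E\|\X^\tau\|^2\le\gamma l$, and $P(\hat W\ne W)\le\epsilon$.
\end{definition}

The Gaussian receiver of \cite{ppd} has this form, as do the information density test and the bounded-angle test. No monotonicity of $\mathcal A_n$ is assumed. The power constraint in \cite{ppd} is a limit along infinite codewords and leaves every finite prefix free. We therefore constrain the expected energy, as in \cite{tt}. The i.i.d.\ Gaussian ensemble satisfies this constraint by Wald's identity.

For $0\le b<1$ and $0\le a<1$, let $\kappa=\frac12\big((1-b^2)^{-1/2}-1\big)$ and
\begin{align}
H(b)&=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa,\nonumber\\
\Delta(b)&=-\tfrac12\log(1-b)-H(b),\qquad \delta(a)=\Delta(\min\{a,1/3\}).
\end{align}
The increasing function $H$ is the first exponent of \cite{kl}, and $\Delta(1/3)=0.0659\ldots$. Appendix \ref{appB} shows that
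\begin{equation}
\Delta(b)\ge \frac{3b}{16}\ \text{ on }[0,1/3],\qquad\text{and}\qquad \frac{\delta(a)}{-\log(1-a)}\ \text{ is non-increasing.}
\label{facts}
\end{equation}

Let $\sigma$ be the uniform probability measure on the unit sphere $S^{d-1}$. A \emph{cap with parameter $a$} is a set $B=\{\y\in S^{d-1}:\langle\x,\y\rangle\ge\sqrt a\}$ with $\|\x\|=1$. One coordinate of a uniform point has density $c_d(1-t^2)^{(d-3)/2}$, where $c_d\ge1/2$ for $d\ge3$. This gives the standard estimate
\begin{equation}
\frac1{2d}(1-a)^{(d-1)/2}\le\sigma(B)\le(1-a)^{(d-1)/2}.
\label{cap}
\end{equation}
In a family $B_1,\dots,B_m$ of caps, possibly with repetitions, the \emph{overlap} of $B_i$ is $\sigma(B_i\cap\bigcup_{j\ne i}B_j)/\sigma(B_i)$.

\section{General Overlap Bound}
\label{general}

The first theorem involves no channel. It limits the total measure of a family of caps in terms of their overlap.

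\begin{theorem}
\label{thm1}
There are absolute constants $c$ and $d_0$ with the following property. Let $d\ge d_0$ and $0<a<1$. If $m$ caps with parameter $a$ on $S^{d-1}$ have mean overlap $h\le1/2$, then
\begin{equation}
m(1-a)^{d/2}\le\Big(\frac d{1-a}\Big)^{c}\max\{h,\,e^{-d\delta(a)}\}.
\label{overlap}
\end{equation}
\end{theorem}

\begin{proof}
In Steps 1 and 2, the symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide factors $d^{O(1)}$ with absolute constants. These steps prove the following claim for $0<b\le1/3$ and large $d$.

\smallskip
\noindent\emph{Claim.} Among any $m\ge8de^{dH(b)}$ caps with parameter $b$, one has overlap $\gtrsim e^{-d\Delta(b)}$.
\smallskip

\emph{Step 1: pairs and triples.} Let the centres be $\x_i$, and let $\rho_{ij}=\langle\x_i,\x_j\rangle$. Define
\begin{equation}
w(t)=\Big(\frac{1-2b/(1+t)}{1-b}\Big)^{d/2}\quad\text{for }-\tfrac1{10}\le t\le1,
\end{equation}
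and $w(t)=0$ for $t<-1/10$. On $[-1/10,1]$, the function $w$ is increasing and $(\log w)'=O(d)$. If $\rho_{ij}\ge-1/10$, then
\begin{equation}
\sigma(B_i\cap B_j)/\sigma(B_i)\asymp w(\rho_{ij}).
\label{pair}
\end{equation}
Indeed, the intersection lies in the cap with parameter $2b/(1+\rho_{ij})\le3/4$ around the direction of $\x_i+\x_j$. For the lower bound, project onto a plane that contains the two centres. The projection of a uniform point has density $\frac{d-2}{2\pi}(1-\|\cdot\|^2)^{(d-4)/2}$. The intersection corresponds to a wedge of angle $\pi-\arccos\rho_{ij}>1$ whose apex has squared norm $2b/(1+\rho_{ij})$. Integrate over the part of the wedge within distance $1/d$ of the apex.

Next, let $-1/10\le\rho\le\rho'\le1$, and suppose that $\rho_{ij},\rho_{ik}\le\rho$ and $\rho_{jk}\le\rho'$. We show that
\begin{equation}
\sigma(B_i\cap B_j\cap B_k)/\sigma(B_i)\lesssim e^{d\Delta(b)}w(\rho)w(\rho').
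\label{triple}
\end{equation}
This is trivial for $\rho=1$. Otherwise put
\[
p=\frac b{1-b},\qquad \xi=\frac{1-\rho}{1+\rho},\qquad \xi'=\frac{1-\rho'}{1+\rho'},\qquad \omega=\frac{1+\rho'}2=\frac1{1+\xi'} .
\]
Then $w(\rho)=(1-p\xi)^{d/2}$ and $1-p\xi\ge7/18$, and likewise for $\rho'$. For $\alpha\in[0,1]$, every $\y$ in the three caps satisfies $\langle\mathbf v,\y\rangle\ge\sqrt b$, where $\mathbf v=\alpha\x_i+(1-\alpha)(\x_j+\x_k)/2$. With $\alpha=(\omega-\rho)/(1+\omega-2\rho)$,
\[
\|\mathbf v\|^2\le\alpha^2+2\alpha(1-\alpha)\rho+(1-\alpha)^2\omega=\Big(1+\frac{(1-\rho)^2}{\omega-\rho^2}\Big)^{-1}\le\frac1{1+\xi+\xi\xi'},
\]
because $0<\omega-\rho^2\le\omega(1-\rho^2)$. By (\ref{cap}), the triple intersection has measure at most
\[
\big[(1-b)(1-p\xi-p\xi\xi')\big]_+^{(d-1)/2}.
\]
Let $\eta=\xi/(1-p\xi)$ and $\eta'=\xi'/(1-p\xi')$. Since $0\le\eta'\le\eta$,
\[
\frac{1-p\xi-p\xi\xi'}{(1-p\xi)(1-p\xi')}=1+p\eta'(1-\eta)\le1+\frac p4\le e^{3b/8}\le e^{2\Delta(b)},
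\]
where the last inequality is (\ref{facts}). This proves (\ref{triple}).

\emph{Step 2: from pairs to a union.} Appendix \ref{appA} proves that any $m\ge8de^{dH(b)}$ unit vectors satisfy
\begin{equation}
\sum_{i\ne j}w(\rho_{ij})\gtrsim m^2(1-b)^{d/2}.
\label{energy}
\end{equation}
Choose the index $i$ that maximizes $\sum_{j\ne i}w(\rho_{ij})$, and call the maximum $D$. Then $D\gtrsim m(1-b)^{d/2}\ge e^{-d\Delta(b)}$.

Split $[-1/10,1]$ into at most $2d$ intervals of length at most $1/d$. One of them contributes at least $D/(2d)$ to this sum. Let $\rho$ be its right endpoint, and let $\mathcal J$ be the set of $j\ne i$ with $\rho_{ij}$ in that interval. Thus $|\mathcal J|w(\rho)\asymp D$.

Let $N$ be the number of caps $B_j$, $j\in\mathcal J$, that contain a uniform point of $B_i$. By (\ref{pair}), $\E[N]\asymp D$. Apply (\ref{triple}) with $\rho'=\max\{\rho,\rho_{jk}\}$. The maximality of $D$ gives
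\[
\E[N^2]\lesssim D+e^{d\Delta(b)}\sum_{j\in\mathcal J}w(\rho)\sum_{k\in\mathcal J\setminus\{j\}}\big(w(\rho)+w(\rho_{jk})\big)\lesssim D+e^{d\Delta(b)}D^2 .
\]
Hence $P(N\ge1)\ge\E[N]^2/\E[N^2]\gtrsim e^{-d\Delta(b)}$, which is the Claim.

\emph{Step 3: slicing.} We return to the caps of the theorem. From here on, the hidden factors are $q^{O(1)}$ with $q=d/(1-a)$. Let $b_*=\min\{a-1/d,1/3\}$, and suppose that $0<b\le b_*$. Define $r\in(0,1)$ by
\[
(1-ar^2)(1-b)=1-a,\qquad\text{so that}\quad r^2=\frac{a-b}{a(1-b)}\ge\frac1d .
\]
Take $\mathbf u$ uniform on $S^{d-1}$ and $\mathbf v$ uniform on the unit sphere of $\mathbf u^\perp$. Then $r\mathbf u+\sqrt{1-r^2}\,\mathbf v$ is uniform on $S^{d-1}$. Given $\mathbf u$, let $\zeta=\langle\x_i,\mathbf u\rangle$, and let $\tilde\x_i$ be the normalized projection of $\x_i$ onto $\mathbf u^\perp$. The point lies in $B_i$ exactly when
\[
\langle\tilde\x_i,\mathbf v\rangle\ge\frac{\sqrt a-r\zeta}{\sqrt{(1-r^2)(1-\zeta^2)}} .
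\]
The right side equals $\sqrt b$ at $\zeta=r\sqrt a$, and its derivative has the sign of $\zeta\sqrt a-r$. Call $i$ \emph{selected} if $\zeta\in[r\sqrt a,r]$. The slice of a selected cap therefore contains a cap with parameter $b$ on $S^{d-2}$.

The selection interval has length at least $1/(4q)$. On its initial part of this length, $1-\zeta^2\ge(1-ar^2)(1-\frac1{2d})$. So the selection probability $\mu$ satisfies $\mu\gtrsim(1-ar^2)^{d/2}$. If $\sigma_a$ and $\sigma_b$ are the measures of the two kinds of cap on their spheres, then
\begin{equation}
\mu\sigma_b\gtrsim(1-a)^{d/2}\gtrsim\sigma_a .
\label{slice}
\end{equation}

Let $m_0\asymp e^{dH(b)}$ and $h_0\asymp e^{-d\Delta(b)}$ be the size and the overlap in the Claim for dimension $d-1$. For every $\mathbf u$, fewer than $m_0$ selected indices $i$ have a slice of $B_i\cap\bigcup_{j\ne i}B_j$ of measure less than $h_0\sigma_b$. We count the other selected indices by Markov's inequality and average over $\mathbf u$, which gives
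\[
m\mu\le m_0+\frac{mh\sigma_a}{h_0\sigma_b}.
\]
If $h\le h_0\mu\sigma_b/(2\sigma_a)$, it follows that $m\mu\sigma_b\le2m_0\sigma_b$. By (\ref{slice}), there is thus an absolute constant $c'$ such that
\begin{equation}
h\le q^{-c'}e^{-d\Delta(b)}\quad\Longrightarrow\quad m(1-a)^{d/2}\le q^{c'}e^{-d\Delta(b)} .
\label{impl}
\end{equation}

It remains to choose $b$. The unshared parts of the caps are disjoint, so $m\sigma_a\le2$. Also $\Delta'\le1$ on $[0,1/3]$. If $b_*\le0$, then $d\delta(a)\le1$, and $m\sigma_a\le2$ implies (\ref{overlap}). It also implies (\ref{overlap}) if $h\ge q^{-c'}$. In the remaining case, use (\ref{impl}) with $b=b_*$ if its hypothesis holds there, noting that $\Delta(b_*)\ge\delta(a)-1/d$. If it does not, continuity gives a $b\in(0,b_*)$ for which the hypothesis holds with equality, and we use that $b$.
\end{proof}

Independent uniformly placed caps have expected overlap at most $m\sigma_a$. So when $m(1-a)^{d/2}$ lies between $e^{-d\delta(a)}$ and $1$, and outside a polynomial margin of both, random placement minimizes the mean overlap up to a polynomial factor in $d/(1-a)$.

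\section{The Gaussian Channel}
\label{gauss}

The expected energy constraint allows a code to trade blocklength for power, and the threshold rate must account for this. Let $T$ be the tangent to $C(\cdot)$ at $\gamma$, and define
\begin{equation}
T(p)=C+\frac{p-\gamma}{2(1+\gamma)},\qquad R_1=C\,\sup_{p\ge0}\frac{C(p)-\delta\big(p/(1+p)\big)}{T(p)} .
\label{R1}
\end{equation}
We have $T(p)\ge C(p)$ and $T(0)>0$. The ratio is continuous, is less than $1$, and vanishes at $0$ and at infinity. Hence $0<R_1<C$ for every $\gamma$.

\begin{theorem}
\label{thm2}
Fix $\gamma>0$ and $R>R_1$. There are constants $c$ and $l_0$ such that every $(l,M,\epsilon)$ minimum distance code with $l\ge l_0$, $\log M\ge Rl$, and $0<\epsilon\le1/l$ satisfies
\begin{equation}
\log M\le lC-\log\frac1\epsilon+c\log l .
\label{main}
\end{equation}
\end{theorem}

\begin{proof}
Throughout, $l$ is large and $L=8\log l$. An event is \emph{likely} if it has probability $1-O(1/l)$. All estimates are uniform over the codes in the statement.

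\emph{Step 1: the information density.} Let $V_n=\|\Z^n\|^2$ and
\[
\imath_n=nC+\frac{\Lambda_n}{2(1+\gamma)}-\frac{V_n}2 .
\]
Given $U$, $W$, and the past, the $n$th increment has mean $T(X_n^2)$ and absolute mean $O(1+X_n^2)$. Therefore
\[
\E[\imath_\tau]=T(0)\E[\tau]+\frac{\E\|\X^\tau\|^2}{2(1+\gamma)}\le lC .
\]
Since $e^{-\imath_n}$ is a positive martingale with mean one, the negative part of $\imath_\tau$ has mean at most $1$. It suffices to prove that, for some fixed $\eta>0$, the event
\begin{equation}
\imath_\tau\ge\min\{\log(M/\epsilon)-O(\log l),\ (C+\eta)l\}
\label{goal}
\end{equation}
is likely. Taking expectations then shows that the minimum is at most $lC+O(1)$, which gives (\ref{main}).

\emph{Step 2: the state at the stopping time.} The following events are likely.
\begin{itemize}
\item $\hat W=W$, $1\le\tau\le l^2$, and $l^{-2}\le\Lambda_\tau\le l^2$. This follows from $\epsilon\le1/l$, Markov's inequality, $P(\tau=0,\hat W=W)\le1/M$, and $P(|Y_1|<1/l)\le1/l$.
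\item For all $n\le l^2$, we have $|V_n-n|\le2\sqrt{nL}+2L$ and $\langle\Z^n,\X^n\rangle^2\le L\|\X^n\|^2$. This follows from Chernoff bounds and a union bound.
\item $J_\tau\ge\log M-L$, where $J_n=\frac n2\log(\Lambda_n/n)+\frac12(n-V_n)$.
\end{itemize}
To see the last one, write the channel density as $e^{J_n}q_n(\y)$ with $q_n(\y)=(2\pi e\|\y\|^2/n)^{-n/2}$. A ball of squared radius $\nu$ has volume at most $(2\pi e\nu/n)^{n/2}$. So $q_n$ has integral at most $2n\log l$ over $l^{-2}\le\|\y\|^2\le l^2$. Given $U$, the regions $\{\tau=n,\hat W=m\}$ are disjoint. Hence
\[
P\big(\tau=n,\ \hat W=W,\ l^{-2}\le\Lambda_n\le l^2,\ J_n<\log M-L\big)\le2ne^{-L}\log l,
\]
and the sum over $n\le l^2$ is $O(1/l)$.

On these events, $Rl-L\le J_\tau\le\tau(\log l+\frac12)$. Thus $\tau$ is at least of order $l/\log l$, and $V_\tau=\tau+O(\sqrt{\tau L})$. Define the empirical signal-to-noise ratio $p$ by $1+p=\Lambda_\tau/(V_\tau-L)$. Taylor expansion of $\log((V_\tau-L)/\tau)$ and the inequality $\log x\le x-1$ give, respectively,
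\begin{equation}
\tau C(p)=J_\tau+O(\log l),\qquad J_\tau\le\imath_\tau .
\label{J}
\end{equation}
In particular $\tau p\ge2\tau C(p)\ge Rl$, so $\Lambda_\tau-V_\tau=p(V_\tau-L)-L\ge9L$. If $\epsilon\ge l^{-22}$, then (\ref{goal}) already follows from $\imath_\tau\ge\log M-L$. Assume from now on that $\epsilon<l^{-22}$.

\emph{Step 3: few messages can be unambiguous.} Fix the codebook and a triple $(n,v,\nu)$ that is \emph{admissible}, meaning
\[
d_0\le n\le l^2,\qquad L+1\le v\le\nu-9L,\qquad \nu\le l^2 .
\]
Write $\x_m=\mathbf c_m^n$ and $\Sigma_m=\{\y:\|\y\|^2=\nu,\ \|\y-\x_m\|^2=v\}$. If $\Sigma_m$ is non-empty, then $\x_m\ne0$. Let $\hat\x_m=\x_m/\|\x_m\|$. The quantities $z_m=\langle\y-\x_m,\hat\x_m\rangle$ and $s_m=\langle\y,\hat\x_m\rangle=\|\x_m\|+z_m$ are constant on $\Sigma_m$, and $s_m^2=\nu-v+z_m^2$.

Call $m$ \emph{regular} if $\Sigma_m$ is non-empty and $z_m^2\le L$. In that case $\Sigma_m$ is a sphere with radius between $1$ and $l$, and
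\begin{equation}
s_m\ge3\sqrt L,\qquad \nu-v\le s_m^2\le\nu-v+L,\qquad 1\le\|\x_m\|\le\tfrac43s_m .
\label{reg}
\end{equation}
Let $P_m$ be the uniform distribution on $\Sigma_m$, and set
\[
g_m(\y)=\min_{j\ne m}\|\y-\x_j\|^2-v,\qquad \pi_m=P_m(g_m\ge0),\qquad \omega_m=P_m(0\le g_m\le3L).
\]
Let $\mathcal G$ be the set of regular $m$ with $\pi_m\ge l^{-3}$ and $\omega_m\le l^{15}\epsilon$. With $a=(\nu-v+L)/\nu$, we prove that
\begin{equation}
|\mathcal G|(1-a)^{n/2}\le l^{O(1)}\max\{\epsilon,\,e^{-n\delta(a)}\}.
\label{count}
\end{equation}

Fix $m\in\mathcal G$. A point with $g_m<0$ and a point with $g_m>3L$ are at distance at least $\sqrt{v+3L}-\sqrt v\ge1/l$. Join two independent uniform points of $\Sigma_m$ by the shortest arc, and cut the arc into $\lceil4l^2\rceil$ equal pieces, each shorter than $1/l$. Each cut point is uniform by rotational symmetry. If the endpoints are of the two kinds above, some cut point has $0\le g_m\le3L$. Therefore
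\[
P_m(g_m<0)\,P_m(g_m>3L)\le5l^2\omega_m .
\]
Since $P_m(g_m>3L)=\pi_m-\omega_m\ge l^{-3}/2$, we obtain
\begin{equation}
P_m(g_m\le3L)\le l^{21}\epsilon .
\label{amb}
\end{equation}

For $m\in\mathcal G$, let $B_m$ be the cap with parameter $a$ and centre $\hat\x_m$, scaled to the sphere $\|\y\|^2=\nu$. Say that $m$ \emph{loses} $\y\in B_m$ if $\langle\y,\hat\x_j\rangle\ge\langle\y,\hat\x_m\rangle$ for some other $j\in\mathcal G$. Write $\y=\sqrt\nu(\hat\x_m\cos\phi+\mathbf e\sin\phi)$ with a unit vector $\mathbf e\perp\hat\x_m$. The condition becomes
\[
\langle\mathbf e,\hat\x_j\rangle\tan\phi\ge1-\langle\hat\x_m,\hat\x_j\rangle,
\]
and it persists when $\phi$ increases in $(0,\pi/2)$. As $0<s_m\le\sqrt{a\nu}$, it holds at the point $\y'\in\Sigma_m$ with the same $\mathbf e$. By (\ref{reg}),
\[
\|\y'-\x_j\|^2-v=2\|\x_j\|\big(s_j-\langle\y',\hat\x_j\rangle\big)\le2\|\x_j\|(s_j-s_m)\le\frac{2\|\x_j\|L}{s_j}\le3L .
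\]
The direction $\mathbf e$ is uniform both on $B_m$ and on $\Sigma_m$. So, by (\ref{amb}), $m$ loses at most a fraction $l^{21}\epsilon$ of $B_m$. A point that lies in $N\ge2$ caps is lost by at least $N-1\ge N/2$ of them. The mean overlap is thus at most $2l^{21}\epsilon\le1/2$. Since $n/(1-a)\le l^4$, Theorem \ref{thm1} gives (\ref{count}).

\emph{Step 4: many messages must be unambiguous.} Fix $n\le l^2$, and evaluate the objects of Step 3 at $(v,\nu)=(V_n,\Lambda_n)$. Let $\mathcal E_n$ be the event that the triple is admissible, $W$ is regular, and $(V_n,\Lambda_n)\in\mathcal A_n$. This event is determined by $(U,W,V_n,\Lambda_n)$. Given these variables, $\Y^n$ is uniform on $\Sigma_W$. Consequently,
\begin{equation}
P(\mathcal E_n,\ K_n=V_n,\ \pi_W<l^{-3})\le l^{-3}.
\label{e1}
\end{equation}

Let $\mathcal F_n$ be the event that $(K_n,\Lambda_n)\in\mathcal A_n$ and that the two smallest squared distances from $\Y^n$ to the codewords differ by at most $3L$. It is determined by $(U,\Y^n)$. On $\mathcal F_n$ we have $\tau\le n$, so $\hat W$ is also determined by $(U,\Y^n)$. Moreover, no message has posterior probability above $1/(1+e^{-3L/2})$. Hence $\epsilon\ge P(\mathcal F_n)/(1+l^{12})$. The event $\mathcal E_n\cap\{0\le g_W(\Y^n)\le3L\}$ is contained in $\mathcal F_n$, so $\E[\omega_W1_{\mathcal E_n}]\le2l^{12}\epsilon$ and
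\begin{equation}
P(\mathcal E_n,\ \omega_W>l^{15}\epsilon)\le2l^{-3}.
\label{e2}
\end{equation}

Given $U$ and $W=m$, the pair $(V_n,\Lambda_n)$ has density
\[
\frac{f_{\mathcal N(0,1)}(z_m)\,f_{\chi^2_{n-1}}(v-z_m^2)}{2\|\x_m\|}\le1
\]
at admissible points where $m$ is regular. The admissible pairs $(v,\nu)$ have area at most $l^4$. Averaging over $m$ gives
\begin{equation}
P(\mathcal E_n,\ W\in\mathcal G,\ |\mathcal G|\le Ml^{-7})\le l^{-3}.
\label{e3}
\end{equation}

The events of Step 2 imply $\mathcal E_\tau$ and $K_\tau=V_\tau$. Summing (\ref{e1})--(\ref{e3}) over $n\le l^2$ shows that $|\mathcal G|>Ml^{-7}$ at time $\tau$ is likely. At that time $a=p/(1+p)$. By (\ref{count}), it is therefore likely that
\begin{equation}
\tau C(p)\ge\log M+\min\{\log(1/\epsilon),\,\tau\delta(a)\}-O(\log l).
\label{dich}
\end{equation}

\emph{Step 5: conclusion.} If the first term attains the minimum in (\ref{dich}), then (\ref{J}) gives (\ref{goal}). Otherwise, by (\ref{R1}),
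\[
\tau T(p)\ge\frac C{R_1}\,\tau\big(C(p)-\delta(a)\big)\ge\frac C{R_1}\big(Rl-O(\log l)\big).
\]
Since $V_\tau-L=(1+o(1))\tau$ and $|p-\gamma|=O(T(p))$,
\[
\imath_\tau=\tau C+(V_\tau-L)\frac{p-\gamma}{2(1+\gamma)}-\frac L2=(1+o(1))\,\tau T(p)\ge(1-o(1))\frac R{R_1}\,lC .
\]
As $R>R_1$, (\ref{goal}) holds in this case too.
\end{proof}

The threshold is lower when the power cannot be boosted. Consider a sequence of codes for which $\|\X^\tau\|^2\le(\gamma+o(1))\tau$ is likely. Then $p(V_\tau-L)=\|\X^\tau\|^2+2\langle\X^\tau,\Z^\tau\rangle+L$ gives $p\le\gamma+o(1)$. By continuity, Step 5 needs the supremum in (\ref{R1}) only over $p\le\gamma$. There the ratio is at most $1-\delta(p/(1+p))/C(p)$, which is non-decreasing by (\ref{facts}). For such codes, $R_1$ can be replaced by
\begin{equation}
R_1'=C-\delta\big(\gamma/(1+\gamma)\big).
\end{equation}

We now compare the converse with \cite{ppd}. Let $l_{\rm ach}(M,\epsilon)$ be the expected stopping time in \cite[Theorem 2]{ppd}. Let $l^*(M,\epsilon)$ be the infimum of $l$ over all $(l,M,\epsilon)$ minimum distance codes.

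\begin{corollary}
\label{cor}
Fix $\gamma>0$ and $0<\theta<C/R_1-1$. As $M\to\infty$, uniformly for $M^{-\theta}\le\epsilon\le(\log M)^{-2}$,
\[
l^*(M,\epsilon)=\frac{\log(M/\epsilon)}C+O(\log\log M),\qquad l_{\rm ach}(M,\epsilon)\le l^*(M,\epsilon)+O(\log\log M).
\]
For $R_1<R<C$, the optimal error exponent of minimum distance codes of rate $R$ is $C-R$.
\end{corollary}

\begin{proof}
A code with $lC\le\log(M/\epsilon)$ has rate at least $C/(1+\theta)>R_1$, and $\epsilon\le1/l$ for large $M$. We may assume $l\ge l_0$, since increasing $l$ relaxes the constraints. Theorem \ref{thm2} gives the lower bound on $l^*$.

The upper bound is attained by the code of \cite{ppv}. Draw i.i.d.\ $\mathcal N(0,\gamma)$ codewords and stop when
\[
nC+\frac{\Lambda_n}{2(1+\gamma)}-\frac{K_n}2\ge\log\frac M\epsilon .
\]
By the maximal inequality for positive martingales, a given wrong codeword ever reaches this level with probability at most $\epsilon/M$. The expected overshoot of a random walk with positive mean and finite variance is bounded uniformly in the level \cite{lorden}. So $\imath_n$ reaches the level in expected time at most $\log(M/\epsilon)/C+O(1)$. The expected energy is $\gamma\E[\tau]$ by Wald's identity. This code and Theorem \ref{thm2} also give the error exponent.

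Finally, fix $\Y^n$ in this ensemble. Let $f_1$ and $f_0$ be the conditional densities of the squared distance to the transmitted codeword and to another codeword. Let $\bar F_1$ and $\bar F_0$ be their upper tails. The stopping time in \cite[Theorem 2]{ppd} is the first $n$ with $\lambda\le\epsilon$, where
\[
\frac\lambda{1-\lambda}=(M-1)\frac{f_0(V_n)\bar F_1(V_n)}{f_1(V_n)\bar F_0(V_n)} .
\]
By Bayes' rule, $f_1/f_0$ is decreasing and equals $e^{\imath_n}$ at $V_n$. Thus $\bar F_1\le\bar F_0$ and $\lambda\le Me^{-\imath_n}$. It follows that $l_{\rm ach}\le\log(M/\epsilon)/C+O(1)$.
\end{proof}

The next theorem shows that neither the restriction on the rate nor the one on the stopping rule can be dropped. Its constructions are classical. The first is expurgation, whose analogue for pair energies appears in \cite{cdci}. The second is a version of Forney's comparison with the runner-up \cite{forney}.

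\begin{theorem}
\label{thm3}
Let $a=\gamma/(1+\gamma)$, $R_0=-\frac12\log(1-a^2)$, and $0<R<C$. In each of the following cases, there is an $\eta>0$ such that $(l,\lceil e^{Rl}\rceil,e^{-(C-R+\eta)l})$ codes exist for all large $l$:
\begin{enumerate}
\item $R<R_0$, and the codes are minimum distance codes;
\item the stopping rule in Definition \ref{def} may also test the second smallest distance.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $M=\lceil e^{Rl}\rceil$ and $n=\lfloor l\rfloor-1$. Draw $2M$ independent uniform points on the sphere of radius $\sqrt{\gamma n}$. Stop at time $n$ if $|K_n-n|$ and $|\Lambda_n-(1+\gamma)n|$ are both at most $n^{2/3}$. Otherwise send $n'$ more symbols $\pm\sqrt\gamma$ from a binary code of relative distance at least $1/4$, and then stop. If $n'$ is a large multiple of $n$, such a code exists by Gilbert's bound. The error probability at time $n+n'$ is then at most $Me^{-\gamma n'/8}\le e^{-lC}$. The energy used is exactly $\gamma\tau$.

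Let $t$ and $\bar t$ be the cosines that the transmitted codeword and a given other codeword make with $\Y^n$. They are independent. For fixed $\xi>0$, the event $t\le\sqrt a-\xi$ is exponentially rare. A codeword accepted at time $n$ has cosine $\sqrt a+o(1)$. For $\bar t$, this has probability at most $e^{-nC+o(n)}$ by (\ref{cap}).

Fix $t_0\in(0,\sqrt a)$ with $R<-\frac12\log(1-t_0^2)$. With probability $1-o(1/l)$, the distance to the transmitted codeword and $\Lambda_n$ pass the test, and all other cosines are below $t_0$. This gives $\E[\tau]\le l$. It remains to gain an exponential factor over the union bound $2Me^{-nC+o(n)}$ on a wrong acceptance.

In case 2, keep the first $M$ codewords, and also require at time $n$ that the second largest cosine be at most $t_0$. A wrong acceptance then forces $t\le t_0$, which supplies the factor.

In case 1, fix $\rho\in(0,a)$ with $R<-\frac12\log(1-\rho^2)$. Delete every codeword that makes a cosine above $\rho$ with another one. The expected deleted fraction tends to zero. Before deletion, the cosine between the transmitted codeword and a given other one is
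\[
t\bar t+\zeta\sqrt{(1-t^2)(1-\bar t^{\,2})},
\]
where $\zeta$ is independent of $(t,\bar t)$ and distributed as one coordinate of a uniform point on $S^{n-2}$. Put $\xi=(a-\rho)/3$. When $\bar t=\sqrt a+o(1)$, this cosine can be at most $\rho$ only if $t\le\sqrt a-\xi$ or $\zeta\le-\xi$. Both events are exponentially rare, which supplies the factor. By Markov's inequality, in some realization at least $M$ codewords survive and obey both this bound and the $o(1/l)$ bound above within a factor of $10$. Keep $M$ of these.
\end{proof}

\section{Numerical Analysis}
\label{num}

The supremum in (\ref{R1}) can be bounded in closed form. For $p\le1/2$, (\ref{facts}) bounds the ratio by $1-\Delta(1/3)/C(1/2)<0.675$. For $p\ge1/2$, the term $\delta$ is constant, and $C(p)-\beta T(p)$ is at most its value at $1+p=(1+\gamma)/\beta$. Hence $R_1<\beta C$ whenever $0.675\le\beta<1$ and
\[
(1-\beta)\big(C-\tfrac12\big)-\tfrac12\log\beta<\Delta(1/3).
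\]
Table \ref{tab} lists the resulting values. At 0 dB, the setting evaluated in \cite{ppd}, the left side is $0.0655\ldots$ for $\beta=5/6$. Corollary \ref{cor} therefore covers error probabilities down to $M^{-1/5}$. As $\gamma\to0$, we have $R_1'=O(\gamma^2\log(1/\gamma))$. Without power boosting, the converse then covers all but a vanishing fraction of the rates below capacity.

\begin{table}[h]
\centering
\caption{Threshold rates in bits per channel use}
\label{tab}
\begin{tabular}{cccccc}
\toprule
$\gamma$ & $R_0$ at least & $R_1'$ at most & $R_1$ at most & $C$ & $\beta$\\
\midrule
$-10$ dB & 0.005 & 0.022 & 0.047 & 0.069 & 0.675\\
$0$ dB & 0.207 & 0.405 & 0.417 & 0.500 & 5/6\\
$10$ dB & 1.263 & 1.635 & 1.637 & 1.730 & 0.946\\
\bottomrule
\end{tabular}
\end{table}

We have not optimized the constant $c$ in (\ref{main}). The theorem does not give a useful numerical bound at short blocklengths.

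\section{Conclusions}
\label{concl}

For rates above $R_1$ and error probabilities at most $1/l$, the bound of \cite{ppd} cannot be improved by more than $O(\log l)$ channel uses by changing the codebook or the test applied to the current minimum distance and received energy. A better error exponent in this range requires more information at the stopping rule, and the second smallest distance is enough. Below $R_0$, a better codebook is enough. We do not determine the exponent between $R_0$ and $R_1$. At 0 dB, the codebooks in the first case of Theorem \ref{thm3} are kissing configurations. There $R_0$ is the classical lower bound on the kissing number exponent, while $R_1'$ is just above the upper bound of $0.401$ bit in \cite{kl}. This suggests that locating the exact transition will require progress on spherical codes.

\begin{thebibliography}{99}

\bibitem{ppv}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.

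\bibitem{forney}
G.~D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~2, 1968.

\bibitem{dolinar}
S.~Dolinar, K.~Andrews, F.~Pollara, and D.~Divsalar, ``The limits of coding with joint constraints on detected and undetected error rates,'' in \emph{Proc. IEEE ISIT}, 2008.

\bibitem{wm}
N.~Weinberger and N.~Merhav, ``Simplified erasure/list decoding,'' arXiv:1412.1964.

\bibitem{tt}
L.~V. Truong and V.~Y.~F. Tan, ``On Gaussian MACs with variable-length feedback and non-vanishing error probabilities,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

\bibitem{yavas}
R.~C. Yavas, ``A tight second-order converse bound for variable-length feedback codes,'' arXiv:2609.11368, 2026.

\bibitem{ostman}
J.~\"Ostman, ``Short-packet communication with noisy stop feedback: Fundamental bounds and explicit codes,'' arXiv:2612.04737, 2026.

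\bibitem{ppd}
I.~Papoutsidakis, R.~J. Piechocki, and A.~Doufexi, ``An achievability bound for variable-length stop-feedback coding over the Gaussian channel,'' arXiv:2403.14360, 2024.

\bibitem{cdci}
H.~Cohn and M.~de~Courcy-Ireland, ``The Gaussian core model in high dimensions,'' \emph{Duke Math. J.}, vol.~167, no.~13, 2018.

\bibitem{kl}
G.~A. Kabatiansky and V.~I. Levenshtein, ``Bounds for packings on a sphere and in space,'' \emph{Probl. Inf. Transm.}, vol.~14, no.~1, 1978.

\bibitem{bn}
A.~Barg and D.~Nogin, ``Spectral approach to linear programming bounds on codes,'' \emph{Probl. Inf. Transm.}, vol.~42, no.~2, 2006.

\bibitem{abl}
A.~Ashikhmin, A.~Barg, and S.~Litsyn, ``A new upper bound on the reliability function of the Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~6, 2000.

\bibitem{bm}
A.~Barg and A.~McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~12, 2005.

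\bibitem{lorden}
G.~Lorden, ``On excess over the boundary,'' \emph{Ann. Math. Statist.}, vol.~41, no.~2, 1970.

\bibitem{aar}
G.~E. Andrews, R.~Askey, and R.~Roy, \emph{Special Functions}. Cambridge University Press, 1999.

\end{thebibliography}

\appendices
\section{Proof of (\ref{energy})}
\label{appA}

Let $G_0=1,G_1,\dots$ be the Gegenbauer polynomials that are orthonormal for the density $c_d(1-t^2)^{(d-3)/2}$ and have positive leading coefficients. We use the following classical facts \cite{aar,kl}.
\begin{itemize}
\item Each $G_i(\langle\x,\y\rangle)$ is a positive semidefinite kernel on $S^{d-1}$. Each product $G_iG_j$ is a non-negative combination of $G_0,G_1,\dots$.
\item $tG_i=\alpha_{i+1}G_{i+1}+\alpha_iG_{i-1}$, where $\alpha_i\ge0$ and $\alpha_i^2=\frac{i(i+d-3)}{(2i+d-2)(2i+d-4)}$.
\item $G_i(1)^2$ is the dimension of the space of spherical harmonics of degree $i$. Hence $\sum_{i\le k}G_i(1)^2\le2\binom{k+d-1}k$.
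\item All zeros of $G_i$ lie in $(-1,1)$, and $(1-t^2)G_i''-(d-1)tG_i'+i(i+d-2)G_i=0$.
\end{itemize}

Let $k=\lfloor\kappa(d-1)\rfloor$, so that $\binom{k+d-1}k\le e^{dH(b)}$. Consider the symmetric tridiagonal matrix of order $k+1$ with zero diagonal and off-diagonal entries $\alpha_1,\dots,\alpha_k$. Let $s\ge0$ be its largest eigenvalue, with a non-negative unit eigenvector $(\theta_0,\dots,\theta_k)$. We first show that
\begin{equation}
s\ge b-O(d^{-1/2}).
\label{eig}
\end{equation}
The function $\varphi(z)=2z\sqrt{1+z^2}/(1+2z^2)$ is Lipschitz. We have $2\alpha_i=\varphi(\sqrt{i/d})+O(1/d)$ and $b=\varphi(\sqrt\kappa)=O(\sqrt{(k+1)/d})$. This settles the case $k=0$. For $k\ge1$, put $j=\lceil\sqrt k\rceil$. The Rayleigh quotient of the indicator vector of the last $j+1$ coordinates gives
\[
s\ge\frac j{j+1}\min_{k-j<i\le k}2\alpha_i .
\]
In this range $|\sqrt i-\sqrt{\kappa d}|=O(1)$, so $2\alpha_i=b+O(d^{-1/2})$. Also $b/(j+1)=O(d^{-1/2})$, and (\ref{eig}) follows.

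Let $F=\sum_{i\le k}\theta_iG_i$. The recurrence gives $(t-s)F=\alpha_{k+1}\theta_kG_{k+1}$. Therefore
\[
f=(t-s+1/d)F^2=\alpha_{k+1}\theta_kG_{k+1}F+F^2/d
\]
is a non-negative combination of the $G_i$ in which $G_0$ has coefficient $1/d$. Consequently $\sum_{i,j}f(\rho_{ij})\ge m^2/d$. By the Cauchy--Schwarz inequality, $f\le2\sum_{i\le k}G_i^2$ on $[-1,1]$. In particular $f(1)\le4e^{dH(b)}\le m/(2d)$, so
\[
\sum_{i\ne j}f(\rho_{ij})\ge\frac{m^2}{2d}.
\]
Since $f(t)\le0$ for $t\le s-1/d$, it remains to prove that, for $i\le k$,
\begin{equation}
G_i(t)^2\lesssim w(t)(1-b)^{-d/2}\qquad\text{for }\min\{s-1/d,\,b\}\le t\le1 .
\label{point}
\end{equation}

First let $t\le b$. Expansion in Legendre polynomials shows that a polynomial $Q$ of degree $N$ satisfies $\max_{[-1,1]}|Q|\le\frac12(N+1)^2\int_{-1}^1|Q|$. Apply this to $Q=G_i^2(1-t^2)^{\lceil d/2\rceil}$, whose degree is $O(d)$ and whose integral is at most $2$. It gives $G_i(t)^2\lesssim(1-t^2)^{-d/2}$ for $|t|\le1/3$. On the other hand,
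\[
w(t)(1-b)^{-d/2}(1-t^2)^{d/2}=\Big(1-\frac{(t-b)^2}{(1-b)^2}\Big)^{d/2}.
\]
In our range, $t\ge-1/d$, and $|t-b|=O(d^{-1/2})$ by (\ref{eig}). The right side is thus bounded below by a positive constant for large $d$. This proves (\ref{point}) for $t\le b$.

Now let $b\le t\le1$. We have $(\log w)'=d\,\psi$, where
\[
\psi(t)=\frac b{(1+t)(1+t-2b)} .
\]
It suffices to show that $(\log G_i^2)'\le d\,\psi$ on $[b,1]$, because (\ref{point}) then propagates from $t=b$. This is clear for $i=0$. For $1\le i\le k$, let $u=2G_i'/((d-1)G_i)$ to the right of the largest zero of $G_i$. The zeros are real, so $G_i''/G_i<(G_i'/G_i)^2$. Moreover,
\[
\frac{4i(i+d-2)}{(d-1)^2}\le4\kappa(1+\kappa)=\frac{b^2}{1-b^2}.
\]
The differential equation therefore gives
\begin{equation}
(1-t^2)u^2-2tu+\frac{b^2}{1-b^2}>0\ \text{ for }t<1,\qquad u(1)\le\frac{b^2}{2(1-b^2)}<\psi(1).
\label{ric}
\end{equation}
The function $\psi$ violates the first inequality throughout $[b,1]$. Indeed, with $t=b+z$,
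\[
(1-t^2)\psi-2t+\frac{b^2}{(1-b^2)\psi}=\frac{b(1-b-z)}{1-b+z}-2(b+z)+b+\frac{bz(2+z)}{1-b^2}\le z\Big(\frac{3b}{1-b^2}-2\Big)\le0 .
\]
So $u$ never meets $\psi$ on $[b,1]$. We have $u(1)<\psi(1)$, and $u$ tends to $+\infty$ at the largest zero of $G_i$. That zero must therefore lie below $b$, and $u<\psi$ on $[b,1]$. Hence $(\log G_i^2)'=(d-1)u\le d\,\psi$, which completes the proof.

\section{Proof of (\ref{facts})}
\label{appB}

Let $0<b\le1/3$ and $z=\sqrt{1-b^2}$. Differentiation gives
\[
H''(b)=\frac{1+2b^2}{2z^5}\log\frac{1+z}{1-z}-\frac1{z^4}.
\]
The logarithm is at least $\log(17+12\sqrt2)>7/2$. Therefore
\[
z^4\Delta''(b)\le\frac{(1+b)^2}2-\frac74(1+2b^2)+1=-\frac14+b-3b^2<0 .
\]
So $\Delta$ is concave on $[0,1/3]$, and $\Delta(0)=0$. It follows that $\Delta(b)\ge3\Delta(1/3)\,b\ge3b/16$, and that $\delta(a)/a$ is non-increasing on $(0,1)$. Since $-\log(1-a)/a$ is increasing, the second assertion follows as well.

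\end{document}
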